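# Newton-Type Methods under Second-Order Sufficiency without Error Bounds: The Optimal Dimension-Free Local Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimization problems in Hilbert spaces with a constraint $F(x)\in D$, where $D$ is any closed convex set. We assume Lipschitz second derivatives and a Lagrange multiplier satisfying a second-order sufficient condition. No constraint qualification, closed range, Lipschitz error bound, or convexity of the problem is assumed. We construct a method that solves one stabilized SQP subproblem per iteration. From a primal-dual starting point within a small distance $R$ of the solution, its primal error after $k$ iterations is at most $CR(CR^2/k)^{k/4}$. The constant $C$ and the admissible radius depend only on the smoothness and second-order constants. If the usual error bound does hold, the same method converges R-quadratically. We also prove a matching lower bound, in large dimension, for all deterministic or randomized methods that use values, first derivatives, and the Hessian of the Lagrangian. In this model, the dimension-free local complexity of equality-constrained problems is $(4+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ evaluations.

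**Key words.** nearly degenerate constraints, second-order sufficiency, stabilized SQP, superlinear convergence, Hilbert space, oracle complexity

**AMS subject classifications.** 90C30, 90C48, 90C55, 90C60, 65K05

## 1. Introduction

This paper is about local methods for the problem

$$
\text{minimize } f(x)\quad\text{subject to } F(x)\in D. \tag{1.1}
$$

Here $X$ and $Y$ are real Hilbert spaces, identified with their duals, $f:X\to\mathbf R$ and $F:X\to Y$ are smooth, and $D\subset Y$ is closed and convex. This format includes equality, inequality, and semidefinite constraints, as well as pointwise constraints in function spaces.

Let $L(x,\lambda)=f(x)+\langle\lambda,F(x)\rangle$. Write $P_D$ for the projection onto $D$ and $N_D(z)$ for the normal cone, which is empty if $z\notin D$. The Karush–Kuhn–Tucker (KKT) system is

$$
L_x(x,\lambda)=0,\qquad \lambda\in N_D(F(x)), \tag{1.2}
$$

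and its natural residual is

$$
\rho(x,\lambda)=\|L_x(x,\lambda)\|+\|F(x)-P_D(F(x)+\lambda)\|.
$$

Fix a solution $(\bar x,\bar\lambda)$ of (1.2). Let $\Lambda$ be the set of multipliers associated with $\bar x$, and put

$$
\bar z=F(\bar x),\qquad A=F'(\bar x),\qquad H=L_{xx}(\bar x,\bar\lambda).
$$

Izmailov and Solodov [12] showed that, for finite-dimensional nonlinear programs, the second-order sufficient condition (SOSC) permits quadratic convergence without any constraint qualification (CQ). Their method separates the nonzero singular values of the constraint Jacobian from the zero ones by means of the local error bound

$$
\|x-\bar x\|+\operatorname{dist}(\lambda,\Lambda)\le\kappa\,\rho(x,\lambda). \tag{1.3}
$$

The same bound underlies the theory of stabilized sequential quadratic programming (SQP) [21, 8, 6, 13].

A regularity requirement on the constraints is hidden in (1.3). For $D=\{0\}$, taking $x=\bar x$ shows that $A$ must have closed range, and that $\kappa$ is at least the reciprocal of its smallest nonzero singular value. Results based on (1.3) therefore deteriorate on nearly degenerate large-scale problems, which are among the motivations given in [12]. In function spaces and in semidefinite programming, (1.3) can fail altogether. We determine how fast a Newton-type method can converge once this requirement is removed.

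Our assumptions involve a single number $\gamma\ge1$.

**(A1)** On the ball $\|x-\bar x\|\le1/\gamma$, the functions $f$ and $F$ are twice differentiable, the norms of $F'$, $F''$, and $L_{xx}(\cdot,\bar\lambda)$ are at most $\gamma$, and $F''$ and $L_{xx}(\cdot,\bar\lambda)$ are Lipschitz with modulus $\gamma$.

**(A2)** For all $\xi\in X$, $z\in D$, and $\lambda\in N_D(z)$ with $\|z-\bar z\|\le1/\gamma$ and $\|\lambda-\bar\lambda\|\le1/\gamma$,

$$
\langle H\xi,\xi\rangle+\langle\lambda-\bar\lambda,z-\bar z\rangle+\gamma\|A\xi-(z-\bar z)\|^2\ge\|\xi\|^2/\gamma .
$$

Condition (A2) is a quantitative SOSC. For $D=\{0\}$ it says that $H+\gamma A^*A\succeq I/\gamma$. If $H\succeq I/\gamma$, it holds for every $A$ and $D$. For nonlinear and semidefinite programs, the standard SOSC implies (A2) with some $\gamma$.

In section 2 we give a method whose radius of convergence and superlinear rate depend on $\gamma$ alone. Its primal error after $k$ iterations is at most $k^{-k/4}e^{O(k)}$. Section 3 shows that no method using values, first derivatives, and the Hessian of the Lagrangian can improve the exponent $1/4$ independently of the dimension. Section 4 derives (A2) from standard conditions and gives applications. Section 5 discusses earlier work and the limits of our results.

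## 2. A uniformly superlinear method

Assume (A1) and (A2), and put $a=1/(2\gamma)$. Unless stated otherwise, $C$ denotes a positive constant that depends only on $\gamma$ and may change from line to line. The same applies to constants in $O(\cdot)$. The word *small* means below a positive threshold depending only on $\gamma$.

The following inequalities take the place of (1.3).

**Proposition 2.1.** *Let $\lambda\in N_D(z)$, $y=F(x)-z$, and $g=L_x(x,\lambda)$. If $\|x-\bar x\|$, $\|\lambda-\bar\lambda\|$, and $\|y\|$ are small, then*

$$
\langle y,\lambda-\bar\lambda\rangle\le-a\|x-\bar x\|^2+C(\|y\|^2+\|g\|^2), \tag{2.1}
$$

*and, for every $\hat\lambda\in\Lambda$ with $\|\hat\lambda-\bar\lambda\|\le1$,*

$$
\langle y,\lambda-\hat\lambda\rangle\le C(\|x-\bar x\|^2+\|g\|^2). \tag{2.2}
$$

*Moreover, $\rho(x,\lambda)\le\|g\|+\|y\|$.*

*Proof.* Put $\xi=x-\bar x$ and $\omega=\|\xi\|+\|\lambda-\bar\lambda\|$. By (A1),

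$$
g=H\xi+A^*(\lambda-\bar\lambda)+O(\omega\|\xi\|),\qquad A\xi=z-\bar z+y+O(\|\xi\|^2).
$$

Using (A2), we obtain

$$
\begin{aligned}
\langle g,\xi\rangle&=\langle H\xi,\xi\rangle+\langle\lambda-\bar\lambda,z-\bar z\rangle+\langle y,\lambda-\bar\lambda\rangle+O(\omega\|\xi\|^2)\\
&\ge\|\xi\|^2/\gamma-2\gamma\|y\|^2+\langle y,\lambda-\bar\lambda\rangle-C\omega\|\xi\|^2 .
\end{aligned}
$$

Since $\langle g,\xi\rangle\le\gamma\|g\|^2+\|\xi\|^2/(4\gamma)$, this proves (2.1).

Monotonicity of $N_D$ gives

$$
0\le\langle\lambda-\hat\lambda,z-\bar z\rangle=\langle A^*(\lambda-\hat\lambda),\xi\rangle-\langle y,\lambda-\hat\lambda\rangle+O(\|\xi\|^2).
$$

Here $A^*(\lambda-\hat\lambda)=A^*(\lambda-\bar\lambda)=g+O(\|\xi\|)$, and (2.2) follows. The last assertion holds because $z=P_D(z+\lambda)$ and $I-P_D$ is nonexpansive. □

We use the stabilized SQP subproblem, with a proximal center $\mu$ that may differ from the multiplier estimate $\lambda$. Given $(x,\lambda,\mu)$ and $\sigma>0$, it asks for $(d,\lambda^+)$ such that

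$$
\begin{gathered}
\|L_x(x,\lambda^+)+L_{xx}(x,\lambda)d\|\le\|d\|^2,\\
\lambda^+\in N_D(z^+),\quad\text{where } z^+=F(x)+F'(x)d-\sigma(\lambda^+-\mu).
\end{gathered} \tag{2.3}
$$

The usual exact subproblem has zero on the right of the first line. The tolerance ensures solvability in infinite dimensions.

For a given $d$, the second line determines $z^+=P_D(F(x)+F'(x)d+\sigma\mu)$, and hence $\lambda^+$. The vector in the first line is then the gradient of the continuously differentiable function

$$
q(d)=\langle f'(x),d\rangle+\tfrac12\langle L_{xx}(x,\lambda)d,d\rangle+\min_{v\in F(x)+F'(x)d-D}\Big\{\langle\mu,v\rangle+\frac{\|v\|^2}{2\sigma}\Big\}.
$$

The minimum is attained at $v=\sigma(\lambda^+-\mu)$.

For a solution of (2.3), put $x^+=x+d$, $y^+=F(x^+)-z^+$, $g^+=L_x(x^+,\lambda^+)$, and $w=F(x^+)-F(x)-F'(x)d$. If both primal-dual pairs are near $(\bar x,\bar\lambda)$, Taylor's formula gives

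$$
y^+=\sigma(\lambda^+-\mu)+w,\qquad\|w\|\le C\|d\|^2,\qquad\|g^+\|\le C\|d\|\big(\|d\|+\|\lambda^+-\lambda\|\big). \tag{2.4}
$$

The next result shows that $\sigma$ need only dominate the *square* of the primal error.

**Proposition 2.2.** *There is $\bar\delta>0$, depending only on $\gamma$, such that the following holds whenever*

$$
\eta=\sigma+\|x-\bar x\|^2/\sigma+\|\lambda-\bar\lambda\|+\|\mu-\bar\lambda\|
$$

*is small.*

(a) *Subproblem (2.3) has a solution with $\|d\|+\|\lambda^+-\lambda\|\le C\eta$.*

(b) *Every solution with $\|d\|+\|\lambda^+-\lambda\|\le\bar\delta$ satisfies $\|\lambda^+-\mu\|+\|d\|^2/\sigma\le C\eta$.*

*Proof.* Put $e=\|x-\bar x\|$, so that $e^2\le\sigma\eta$ and $e\le\eta$.

(a) We first derive a growth property from (A2). Let

$$
\varphi(\xi)=\tfrac12\langle H\xi,\xi\rangle+\min_{z\in D}\Big\{-\langle\bar\lambda,z-\bar z\rangle+\frac\gamma2\|A\xi-(z-\bar z)\|^2\Big\}.
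$$

The minimum is attained at $z_\xi=P_D(\bar z+A\xi+\bar\lambda/\gamma)$. The vector $\lambda_\xi=\bar\lambda+\gamma(\bar z+A\xi-z_\xi)$ belongs to $N_D(z_\xi)$. Also $\varphi(0)=0$ and $\varphi'(\xi)=H\xi+A^*(\lambda_\xi-\bar\lambda)$.

If $\|\xi\|\le\gamma^{-3}$, nonexpansiveness of $P_D$ and $I-P_D$ shows that (A2) applies to $(\xi,z_\xi,\lambda_\xi)$. Its left side equals $\langle\varphi'(\xi),\xi\rangle$. Integration along rays yields

$$
\varphi(\xi)\ge a\|\xi\|^2\qquad\text{for }\|\xi\|\le\gamma^{-3}. \tag{2.5}
$$

Now let $\bar d=\bar x-x$, and consider $d=\bar d+\xi$ in the ball $\mathcal B$ defined by $\|\xi\|\le\gamma^{-3}$. With $z^+$ and $v=\sigma(\lambda^+-\mu)$ corresponding to $d$, we have

$$
q(d)=m(d)-\langle\bar\lambda,z^+-\bar z\rangle+\langle\mu-\bar\lambda,v\rangle+\frac{\|v\|^2}{2\sigma},
$$

where

$$
m(d)=\langle\bar\lambda,F(x)-\bar z\rangle+\langle L_x(x,\bar\lambda),d\rangle+\tfrac12\langle L_{xx}(x,\lambda)d,d\rangle .
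$$

Since $m'(\bar d)=O(\eta e)$ and $L_{xx}(x,\lambda)=H+O(\eta)$,

$$
m(d)-m(\bar d)=\tfrac12\langle H\xi,\xi\rangle+O(\sigma\eta^2+\eta\|\xi\|^2).
$$

In the minimum defining $q(\bar d)$ we may use the vector $F(x)+F'(x)\bar d-\bar z=O(e^2)$. This gives $q(\bar d)\le m(\bar d)+C\sigma\eta^2$. Finally,

$$
\|A\xi-(z^+-\bar z)\|\le\|v\|+C(e^2+e\|\xi\|).
$$

Combining these estimates with (2.5), we get, for small $\eta$,

$$
\begin{aligned}
q(d)-q(\bar d)&\ge(a-C\eta)\|\xi\|^2-\gamma\|v\|^2-\eta\|v\|+\frac{\|v\|^2}{2\sigma}-C\sigma\eta^2\\
&\ge\frac a2\|\xi\|^2+\frac{\|v\|^2}{4\sigma}-C\sigma\eta^2 .
\end{aligned} \tag{2.6}
$$

Thus $q$ is bounded below on $\mathcal B$. The closed set $S=\{d\in\mathcal B\mid q(d)\le q(\bar d)\}$ lies in the interior of $\mathcal B$, and all its points satisfy the estimate in (a).

By Ekeland's principle [5], for every integer $j\ge1$ there is $d_j\in S$ minimizing $q+\|\cdot-d_j\|/j$ over $\mathcal B$. Hence $\|q'(d_j)\|\le1/j$. If $d_j\to0$, then $0\in S$ and $q'(0)=0$. Otherwise $\|d_j\|^2\ge1/j$ for some $j$. In either case a point of $S$ solves (2.3).

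(b) Put $\Delta=\|\lambda^+-\mu\|$ and $e_+=\|x^+-\bar x\|$. Both are small if $\bar\delta$ and $\eta$ are small. By (2.4),

$$
\langle y^+,\lambda^+-\bar\lambda\rangle\ge\sigma\Delta^2-\sigma\Delta\eta-C\|d\|^2(\eta+\Delta).
$$

Applying (2.1) at $(x^+,\lambda^+)$ and using (2.4) again gives

$$
ae_+^2+\sigma\Delta^2\le\sigma\Delta\eta+C\sigma^2\Delta^2+C\|d\|^2(\eta+\Delta+\|d\|^2).
$$

Substitute $\|d\|^2\le2\sigma\eta+2e_+^2$, and move the small multiples of $e_+^2$ and $\sigma\Delta^2$ to the left. The result is $e_+^2+\sigma\Delta^2\le C\sigma\eta(\eta+\Delta)$. It follows that $\Delta\le C\eta$, $e_+^2\le C\sigma\eta^2$, and $\|d\|^2\le C\sigma\eta$. □

The main difficulty is to keep the multipliers near $\bar\lambda$. In the usual theory, (1.3) makes the dual steps summable, and that argument is not available here. Instead we use (2.1), which says that, up to higher-order terms, the residual $y$ points from $\lambda$ toward $\bar\lambda$. We therefore move the center along the two latest residuals.

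**Algorithm 2.1.** *Preliminary step.* Fix $M\ge1$ and $\delta>0$.

*Initialization step.* Given $(x^0,\lambda^0)$, set $\sigma_0=\rho(x^0,\lambda^0)$, $\mu^0=\lambda^0$, and $u^0=0$.

*Main step.* For $k=0,1,\dots$, stop if $\sigma_k=0$. Otherwise find a solution $(d^k,\lambda^{k+1})$ of (2.3), with data $(x^k,\lambda^k,\mu^k,\sigma_k)$, such that $\|d^k\|+\|\lambda^{k+1}-\lambda^k\|\le\delta$. Set

$$
\begin{aligned}
x^{k+1}&=x^k+d^k,& w^k&=F(x^{k+1})-F(x^k)-F'(x^k)d^k,\\
y^{k+1}&=\sigma_k(\lambda^{k+1}-\mu^k)+w^k,& r_{k+1}&=\|y^{k+1}\|+\|d^k\|^2,\\
\sigma_{k+1}&=Mr_{k+1},& \beta_k&=\|d^k\|^2/\sigma_k,
\end{aligned}
$$

and $u^{k+1}=y^{k+1}/r_{k+1}$ if $r_{k+1}>0$. Update the center by

$$
\mu^{k+1}=\begin{cases}\lambda^{k+1}&\text{if }\beta_k\le2^{-k}\sigma_0^2,\\ \lambda^{k+1}+w^k/\sigma_k+\beta_ku^k&\text{otherwise.}\end{cases} \tag{2.7}
$$

If the algorithm stops, we regard its last iterate as repeated indefinitely. An iteration costs one stabilized SQP subproblem and a few vector operations. No rank or active set is estimated.

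*Remark 2.1.* If $D=\{0\}$ or $H\succeq I/\gamma$, then $q$ is strongly convex for small $\eta$. In the first case this follows from $q''\succeq H+\gamma A^*A-C\eta I$. The set $\{q\le q(\bar d)\}$ is then convex and, by (2.6), misses the boundary of $\mathcal B$, so it equals $S$. Thus the exact subproblem has a unique solution, and this solution satisfies Proposition 2.2(a). For $D=\{0\}$ it is found from one linear system.

*Example 2.1.* Let $X=Y$ be $\mathbf R^n$ or $\ell^2$, with unit vectors $\mathbf e_i$. Let $D=\{0\}$ and

$$
f(x)=\|x\|^2/2,\qquad F_i(x)=s_ix_i-x_i^2,\qquad s_i=2^{-i}.
$$

At $(\bar x,\bar\lambda)=(0,0)$, (A1) and (A2) hold with $\gamma=2$ in every dimension.

For $0<t\le1/4$, the pair $\lambda=t\mathbf e_i$, $x=-ts_i\mathbf e_i/(1-2t)$ satisfies $\rho(x,\lambda)\le2s_i\|x\|$. Hence even the primal part of (1.3) requires $\kappa\ge2^{n-1}$ in $\mathbf R^n$, and it fails in $\ell^2$.

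The rule of [12] retains the singular values exceeding the residual raised to a power $\theta\in(0,1)$. From the starting point $(0,R\mathbf e_1)$, it finds the correct rank only if $(R/2)^\theta<2^{-n}$. The radius in the next theorem is independent of $n$.

**Theorem 2.3.** *For every $\gamma\ge1$ there are constants $\bar M\ge1$, $\bar\delta>0$, and $C$ with the following property. For $M\ge\bar M$ and $0<\delta\le\bar\delta$, there is $\bar R=\bar R(\gamma,M,\delta)>0$ such that, if* (A1) *and* (A2) *hold and*

$$
\|x^0-\bar x\|+\|\lambda^0-\bar\lambda\|\le R\le\bar R,
$$

*then Algorithm 2.1 is well defined. For any admissible choice of its steps:*

(a) *For all $k\ge1$,*

$$
\|x^k-\bar x\|+\rho(x^k,\lambda^k)\le CR\Big(\frac{CMR}{\sqrt k}\Big)^{k/2}. \tag{2.8}
$$

(b) *We have $\|\lambda^k-\bar\lambda\|\le CR$ for all $k$, and $\{\lambda^k\}$ converges weakly to an element of $\Lambda$.*

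*Proof.* Write

$$
e_k=\|x^k-\bar x\|,\quad g^k=L_x(x^k,\lambda^k),\quad\Delta_k=\|\lambda^{k+1}-\mu^k\|,\quad t_k=\Delta_k+\beta_k .
$$

Quantities with negative indices are zero. Let $\eta_k$ be the number $\eta$ of Proposition 2.2 at iteration $k$. The central claim is that $\sum_kt_k^2\le CR^2$.

*Step 1: the starting point.* By (A1), $\sigma_0\le CR$. Let $z=P_D(F(x^0)+\lambda^0)$ and $y=F(x^0)-z$. Then $\lambda^0+y\in N_D(z)$, $\|y\|\le\sigma_0$, and $\|L_x(x^0,\lambda^0+y)\|\le C\sigma_0$. Inequality (2.1) gives $e_0^2\le CR\sigma_0$. If $\sigma_0=0$, there is nothing more to prove. Otherwise $\eta_0\le CR$.

*Step 2: one iteration.* We use a number $\bar\eta>0$, sufficiently small in terms of $\gamma$ and $\delta$. The constants $C$ below do not depend on it. Suppose inductively that $\sigma_j>0$ and $\eta_j\le\bar\eta$ for $j\le k$. By Proposition 2.2, these iterations are well defined and $t_j\le C\eta_j$. From (2.4) and (2.7),

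$$
\begin{gathered}
\|\mu^{j+1}-\lambda^{j+1}\|\le C\beta_j,\qquad\|\lambda^{j+1}-\lambda^j\|\le\Delta_j+C\beta_{j-1},\\
r_{j+1}\le C\sigma_jt_j,\qquad\|g^{j+1}\|^2\le C\|d^j\|^2(\sigma_jt_j+t_j^2+t_{j-1}^2).
\end{gathered} \tag{2.9}
$$

Let $\nu\in Y$ satisfy $\|\nu-\bar\lambda\|\le1$, and put

$$
\tilde\mu=\lambda^{j+1}+w^j/\sigma_j=\mu^j+y^{j+1}/\sigma_j,\qquad\hat\mu=\tilde\mu+\beta_ju^j .
$$

Expanding the squares gives the identity

$$
\|\tilde\mu-\nu\|^2=\|\mu^j-\nu\|^2-\Delta_j^2+\frac{\|w^j\|^2}{\sigma_j^2}+\frac2{\sigma_j}\langle y^{j+1},\lambda^{j+1}-\nu\rangle. \tag{2.10}
$$

Since $\|u^j\|\le1$, we also have

$$
\|\hat\mu-\nu\|^2\le\|\tilde\mu-\nu\|^2+2\beta_j\langle u^j,\lambda^j-\nu\rangle+2\beta_j\|\tilde\mu-\lambda^j\|+\beta_j^2 .
$$

Here $\|w^j\|/\sigma_j\le C\beta_j$ and $\|\tilde\mu-\lambda^j\|\le\Delta_j+C(\beta_j+\beta_{j-1})$. In the second case of (2.7), $\mu^{j+1}=\hat\mu$. In the first case, $\|\mu^{j+1}-\hat\mu\|\le C\beta_j\le C2^{-j}\sigma_0^2$. Using $2\beta_j\Delta_j\le\Delta_j^2/2+2\beta_j^2$, we obtain in both cases

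$$
\|\mu^{j+1}-\nu\|^2\le\|\mu^j-\nu\|^2-\tfrac12\Delta_j^2+C_0(\beta_j^2+\beta_{j-1}^2+2^{-j}\sigma_0^2)+2W_j(\nu), \tag{2.11}
$$

where $C_0$ depends only on $\gamma$ and

$$
W_j(\nu)=\langle y^{j+1},\lambda^{j+1}-\nu\rangle/\sigma_j+\beta_j\langle u^j,\lambda^j-\nu\rangle .
$$

To estimate $W_j$, put $\tau_j=t_j^2+t_{j-1}^2+t_{j-2}^2$ and

$$
G_0=\frac{e_1^2}{\sigma_0},\qquad G_j=\frac{e_{j+1}^2}{\sigma_j}+\frac{\beta_je_j^2}{r_j}\quad(j\ge1).
$$

By (2.9), and because $r_j$ dominates both $\|y^j\|$ and $\|d^{j-1}\|^2$,

$$
\frac{\|y^{j+1}\|^2+\|g^{j+1}\|^2}{\sigma_j}\le C\bar\eta\tau_j,\qquad\beta_j\frac{\|y^j\|^2+\|g^j\|^2}{r_j}\le C\bar\eta\tau_j,
$$

the second inequality being for $j\ge1$. Proposition 2.1 therefore gives

$$
W_j(\bar\lambda)\le-aG_j+C\bar\eta\tau_j,\qquad W_j(\hat\lambda)\le C(G_j+\tau_j) \tag{2.12}
$$

for every $\hat\lambda\in\Lambda$ with $\|\hat\lambda-\bar\lambda\|\le1$.

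*Step 3: summation.* Set $\bar M=(4C_0+1)/a$, and take $\bar\eta$ small enough that $\bar M\beta_j\le1$. For $j\ge1$ we have $\sigma_j\ge\bar Mr_j$ and $\|d^j\|^2\le2(e_j^2+e_{j+1}^2)$. Hence

$$
aG_j\ge a\bar M\beta_j\frac{e_{j+1}^2+e_j^2}{\sigma_j}\ge\frac{a\bar M}2\beta_j^2=\Big(2C_0+\frac12\Big)\beta_j^2 .
$$

This is the purpose of the term $\beta_ju^j$ in (2.7): the gain it produces outweighs the linearization errors.

Sum (2.11) with $\nu=\bar\lambda$ over $j=0,\dots,k$. Since $\beta_0\le C\eta_0\le CR$, we get

$$
\|\mu^{k+1}-\bar\lambda\|^2+\sum_{j=0}^k\Big(\frac{\Delta_j^2+\beta_j^2}2+aG_j\Big)\le CR^2+C\bar\eta\sum_{j=0}^kt_j^2 .
$$

For small $\bar\eta$ the last sum can be absorbed on the left. Thus

$$
\|\mu^{k+1}-\bar\lambda\|^2+\sum_{j=0}^k(t_j^2+G_j)\le CR^2. \tag{2.13}
$$

*Step 4: closing the induction.* By (2.9) and (2.13), $\|\lambda^{k+1}-\bar\lambda\|\le CR$ and

$$
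\sigma_{j+1}\le CMt_j\sigma_j\le CMR\,\sigma_j\qquad(j\le k). \tag{2.14}
$$

Choose $\bar R$ so that the last factor $CMR$ is at most 1. Then all of $\sigma_0,\dots,\sigma_{k+1}$ are at most $CR$, and (2.9) gives $\|g^{k+1}\|^2\le CR^2r_{k+1}$. Since $\|y^{k+1}\|\le r_{k+1}\le\sigma_{k+1}$, Proposition 2.1 yields

$$
e_{k+1}^2+\rho(x^{k+1},\lambda^{k+1})^2\le CR\,\sigma_{k+1}. \tag{2.15}
$$

If $\sigma_{k+1}=0$, the algorithm stops at a point of $\{\bar x\}\times\Lambda$. Otherwise $\eta_{k+1}\le CR$, which is at most $\bar\eta$ when $\bar R$ is small enough. This choice of $\bar R$ does not depend on $k$, so the induction is complete.

*Step 5: the rate.* By (2.14), the arithmetic–geometric mean inequality, and (2.13),

$$
\sigma_k\le\sigma_0(CM)^k\prod_{j<k}t_j\le\sigma_0(CM)^k\Big(\frac1k\sum_{j<k}t_j^2\Big)^{k/2}\le CR\Big(\frac{CMR}{\sqrt k}\Big)^k .
$$

Together with (2.15), this proves (a).

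*Step 6: the multipliers.* The bound in (b) was obtained in Step 4, and we may assume that it is at most 1. Suppose that the algorithm does not stop, and let $\hat\lambda$ be a weak cluster point of $\{\lambda^k\}$. We have $L_x(\bar x,\lambda^k)\to0$ and $\lambda^k\in N_D(F(x^k)-y^k)$, where $F(x^k)-y^k\to\bar z$ in norm. Therefore $\hat\lambda\in\Lambda$.

By (2.11)–(2.13), the increases of $\|\mu^k-\hat\lambda\|^2$ are summable, so this sequence converges. So does $\|\lambda^k-\hat\lambda\|^2$, because $\mu^k-\lambda^k\to0$. If $\hat\lambda'$ is another weak cluster point, then $\langle\lambda^k,\hat\lambda-\hat\lambda'\rangle$ converges. Evaluating its limit along the two subsequences gives $\hat\lambda=\hat\lambda'$. □

*Remark 2.2.* It is not necessary to know $\bar M$. Put $p_k=r_{k+1}/\sigma_k$, and replace $M$ at iteration $k$ by $\max\{1,\ln(1/p_k)\}$. In the induction $p_k\le C\bar\eta$, so $\sigma_{k+1}\ge\bar Mr_{k+1}$ and $\sigma_{k+1}\le\sigma_k$ hold automatically. Steps 1–4 use nothing else about $M$. The function $s\mapsto\ln(\sqrt s\ln(1/\sqrt s))$ is increasing and concave near zero. Jensen's inequality then gives (2.8) with $\ln(\sqrt k/R)$ in place of $M$.

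When the classical error bound is available, the method attains the classical order.

**Theorem 2.4.** *In the setting of Theorem 2.3, suppose that (1.3) holds with some $\kappa$ at $(x^k,\lambda^k)$ for all large $k$. Then $\{(x^k,\lambda^k)\}$ converges R-quadratically in norm.*

*Proof.* Assume that the algorithm does not stop. In this proof $k$ is large, and constants may also depend on $\kappa$ and $M$. Put

$$
T_k=\sigma_k+t_k+\|\mu^k-\lambda^k\|,\qquad E_k=e_k^2+\operatorname{dist}(\lambda^k,\Lambda)^2+\|g^k\|^2 .
$$

Then $T_k\to0$, and both $\|d^k\|$ and $\|\lambda^{k+1}-\lambda^k\|$ are at most $T_k$. By (2.4) and (1.3),

$$
r_{k+1}\le C\sigma_kT_k,\qquad E_{k+1}\le Cr_{k+1}T_k^2 .
$$

It follows that $\sigma_k$, $E_k/\sigma_k$, and $\operatorname{dist}(\lambda^k,\Lambda)$ are all at most $CT_{k-1}^2$, and that $E_{k+1}/\sigma_k\le CT_k^3$. In particular,

$$
\beta_k\le2(E_k+E_{k+1})/\sigma_k\le C(T_{k-1}^2+T_k^3). \tag{2.16}
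$$

Apply (2.10) and (2.2), with $\nu$ equal to the projection of $\mu^k$ onto $\Lambda$. This gives

$$
\Delta_k^2\le\operatorname{dist}(\mu^k,\Lambda)^2+C\beta_k^2+CT_k^3 .
$$

Adding the estimates for $\sigma_k$, $\beta_k$, and $\Delta_k$, and absorbing $CT_k^{3/2}$, we obtain

$$
T_k\le C(\|\mu^k-\lambda^k\|+T_{k-1}^2). \tag{2.17}
$$

Since $\|\mu^k-\lambda^k\|\le C\beta_{k-1}$, (2.16) and (2.17) imply $T_k\le C(T_{k-1}^2+T_{k-2}^2)$. Thus eventually $T_k\le(T_{k-1}+T_{k-2})/20$, and $4^kT_k$ is bounded.

The first case of (2.7) therefore occurs for all large $k$, and (2.17) becomes $T_k\le CT_{k-1}^2$. The primal-dual steps have length at most $2T_k$, which proves the assertion. □

## 3. A lower bound for equality-constrained problems

Let $D=\{0\}$, let $X$ and $Y$ be finite-dimensional, and take $(0,0)$ as the starting point. An *evaluation* at a pair $(x,\lambda)$ returns

$$
f(x),\quad f'(x),\quad F(x),\quad F'(x),\quad L_{xx}(x,\lambda).
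$$

A *method with $k$ evaluations* chooses $k$ pairs successively and then returns a point $\hat x$. Each choice is an arbitrary Borel function of the previous answers and of a random seed. The computation between evaluations is unrestricted. Algorithm 2.1, with the exact steps of Remark 2.1, produces $x^k$ from $k$ evaluations.

**Theorem 3.1.** *Let $k\ge1$, $0<R\le1/32$, and $0<p<1$. There is $n$ such that, for every method with $k$ evaluations, there is a quadratic mapping $F:\mathbf R^n\to\mathbf R^n$ with the following properties.*

(a) *The problem of minimizing $\|x\|^2/2$ subject to $F(x)=0$ has a unique KKT pair $(\bar x,\bar\lambda)$. It satisfies* (A1) *and* (A2) *with $\gamma=16$, and $\|\bar x\|+\|\bar\lambda\|\le R$.*

(b) *With probability at least $p$, the output of the method satisfies*

$$
\|\hat x-\bar x\|\ge\frac12\Big(\frac R{6\sqrt{k+1}}\Big)^{1+k/2}. \tag{3.1}
$$

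*Proof.* We take $n=(k+1)m$ and choose $F$ at random. Given an arbitrary method for each $m$, we show that (a) and (3.1) hold jointly with probability tending to 1 as $m\to\infty$. Since the methods are arbitrary, this convergence is uniform over methods. The theorem then follows from Fubini's theorem.

*Step 1: the problems.* Define $\theta>0$ by $\theta^2=R/(6\sqrt{k+1})$. Split $x$ and $\lambda$ into blocks in $\mathbf R^m$, numbered $0,\dots,k$. Let $b\in\mathbf R^m$ and the bilinear mappings $B_1,\dots,B_k:\mathbf R^m\times\mathbf R^m\to\mathbf R^m$ have independent $N(0,1/m)$ coefficients. Set

$$
F_0(x)=x_0-\theta^2b,\qquad F_j(x)=\theta^jx_j-B_j[x_{j-1},x_{j-1}]\quad(1\le j\le k).
$$

The only feasible point is given by

$$
\bar x_j=\theta^{j+2}b_j,\qquad\text{where } b_0=b,\quad b_j=B_j[b_{j-1},b_{j-1}].
$$

Given $b_{j-1}$, the vector $b_j$ is centered Gaussian with covariance $\|b_{j-1}\|^4I/m$. Hence $\|b_j\|\to1$ in probability for each $j$.

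The unit sphere of $\mathbf R^m$ has a $1/6$-net with at most $13^m$ points. The norm $\|B_j\|$ is at most twice the maximum of $\langle B_j[v,v'],v''\rangle$ over triples from this net. Therefore

$$
\Pr(\|B_j\|>8)\le13^{3m}e^{-8m}\to0 .
$$

We verify (a) on the event that all $\|B_j\|\le8$ and all $\|b_j\|\le2$. The matrix $F'(\bar x)$ is block triangular and nonsingular, so there is a unique multiplier. Block $j$ of the equation $L_x(\bar x,\bar\lambda)=0$ gives

$$
\|\bar\lambda_j\|\le\theta^{-j}\|\bar x_j\|(1+16\|\bar\lambda_{j+1}\|)\le2\theta^2(1+16\|\bar\lambda_{j+1}\|),
$$

with $\bar\lambda_{k+1}=0$. Since $64\theta^2\le1/3$, backward induction yields $\|\bar\lambda_j\|\le4\theta^2$. Consequently,

$$
\|\bar x\|+\|\bar\lambda\|\le6\theta^2\sqrt{k+1}=R,\qquad\|H-I\|\le64\theta^2\le1/3 .
$$

The second derivatives are constant, $\|F''\|\le16$, and $\|F'(x)\|\le1+16\|x\|$. This proves (a).

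*Step 2: an evaluation reveals at most one more block.* Regard $(\hat x,0)$ as pair number $k+1$. Let $V_j^t\subset\mathbf R^m$ be the span of the $j$th blocks, primal and dual, of the first $t$ pairs. Let $\Pi_j^t$ be the orthogonal projector onto $V_j^t$. We claim that

$$
\Pi_j^tb_j\to0\ \text{ in probability}\qquad(0\le j\le k,\ \ 0\le t\le j+1). \tag{3.2}
$$

This is trivial for $t=0$. For $j=0$ and $t=1$, the space $V_0^1$ is independent of $b$ and has dimension at most 2, so $\mathbf E\|\Pi_0^1b\|^2\le2/m$.

Now let $j\ge1$ and $t\le j$. We assume (3.2) for the indices $(j-1,t)$ and $(j,t)$, and prove it for $(j,t+1)$.

The first $t$ answers involve $B_j$ only through the values $\langle B_j[v,v'],v''\rangle$ for which $v\in V_{j-1}^t$, $v'\in V_{j-1}^t$, or $v''\in V_j^t$. Condition on the successive disclosure of all these values, and also on the seed, on $b$, and on every $B_i$ with $i\ne j$. This fixes $b_{j-1}$ and the first $t+1$ pairs.

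Under this conditioning, the restriction of the trilinear form to

$$
(V_{j-1}^t)^\perp\times(V_{j-1}^t)^\perp\times(V_j^t)^\perp
$$

still has independent $N(0,1/m)$ coefficients in orthonormal bases. This follows by induction over the evaluations. Each one discloses the projection of the remaining isotropic Gaussian tensor onto a subspace determined by the past, and the projection onto the orthogonal complement is independent of it.

Put $v=(I-\Pi_{j-1}^t)b_{j-1}$ and $h=(I-\Pi_j^t)B_j[v,v]$. Conditionally, $h$ is centered Gaussian with covariance $\|v\|^4(I-\Pi_j^t)/m$. The space $V_j^{t+1}$ is fixed by the conditioning and adds at most two dimensions to $V_j^t$. Thus the conditional expectation of $\|\Pi_j^{t+1}h\|^2$ is at most $2\|b_{j-1}\|^4/m$, and $\Pi_j^{t+1}h\to0$ in probability. Also,

$$
\|b_j-h\|\le\|\Pi_j^tb_j\|+2\|B_j\|\,\|b_{j-1}\|\,\|\Pi_{j-1}^tb_{j-1}\|,
$$

which tends to zero in probability by the induction hypothesis. This proves (3.2).

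*Step 3: the output.* Since $\hat x_k\in V_k^{k+1}$,

$$
\|\hat x-\bar x\|\ge\theta^{k+2}\|(I-\Pi_k^{k+1})b_k\| .
$$

By (3.2), the last norm tends to 1 in probability. Hence (3.1) holds with probability tending to 1. □

Fix $\gamma$ and $R$. Consider all finite-dimensional equality-constrained problems satisfying (A1), (A2), and $\|\bar x\|+\|\bar\lambda\|\le R$. Let $N(\varepsilon)$ be the least $k$ such that, in every dimension, some method with $k$ evaluations achieves $\|\hat x-\bar x\|\le\varepsilon$ with probability at least $1/2$ on each of these problems.

**Corollary 3.2.** *If $\gamma\ge16$ and $R>0$ is small enough in terms of $\gamma$, then*

$$
N(\varepsilon)=(4+o(1))\,\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}\qquad\text{as }\varepsilon\to0,
$$

*and Algorithm 2.1 attains this bound.*

*Proof.* Use Theorem 2.3 with $M=\bar M$ and $\delta=\bar\delta$, and Theorem 3.1 with $p=2/3$. Assumptions (A1) and (A2) remain valid when $\gamma$ increases. The logarithms of the right sides of (2.8) and (3.1) are both $-\frac14k\ln k+O(k)$. Inverting this relation gives the result. □

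*Remark 3.1.* The problems in Theorem 3.1 have a nonsingular constraint Jacobian, with singular values spread over many scales. Thus assuming linear independence of the constraint gradients, without a quantitative bound, does not improve the dimension-free complexity.

## 4. Application to conic and state constraints

We now relate (A2) to the usual second-order conditions. Let $T_D(\bar z)$ be the tangent cone, and let

$$
\bar K=\{\xi\in X\mid A\xi\in T_D(\bar z),\ \langle\bar\lambda,A\xi\rangle=0\}
$$

be the critical cone. It does not depend on the choice of multiplier. We need two notions from [3].

A continuous quadratic form is a *Legendre form* if it is weakly lower semicontinuous and if weak convergence, together with convergence of its values, implies norm convergence. In finite dimensions every quadratic form has this property.

A set $D$ in a finite-dimensional space is *$C^2$-cone reducible* at $\bar z$ if it coincides near $\bar z$ with $\Xi^{-1}(Q)$. Here $Q$ is a pointed closed convex cone, $\Xi$ is of class $C^2$, $\Xi(\bar z)=0$, and $\Xi'(\bar z)$ is onto. In that case $\bar\lambda=\Xi'(\bar z)^*\bar\nu$ for a unique $\bar\nu\in N_Q(0)$. Polyhedra, second-order cones, semidefinite cones, and their products are of this kind.

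**Proposition 4.1.** *Each of the following conditions implies* (A2) *for all sufficiently large $\gamma$.*

(a) *The form $\langle H\xi,\xi\rangle$ is a Legendre form and is positive on $\bar K\setminus\{0\}$.*

(b) *The spaces are finite-dimensional, $D$ is $C^2$-cone reducible at $\bar z$, and the SOSC with the curvature term holds:*

$$
\langle H\xi,\xi\rangle+\langle\bar\nu,\Xi''(\bar z)[A\xi,A\xi]\rangle>0\qquad\forall\,\xi\in\bar K\setminus\{0\}. \tag{4.1}
$$

*Proof.* Suppose that (A2) fails for every integer $\gamma=j$. Then there are $\xi_j$, $v_j\to0$, and $\lambda_j\to\bar\lambda$ with $\lambda_j\in N_D(\bar z+v_j)$ and

$$
\langle H\xi_j,\xi_j\rangle+\langle\lambda_j-\bar\lambda,v_j\rangle+j\|A\xi_j-v_j\|^2<\|\xi_j\|^2/j. \tag{4.2}
$$

The second term is at least $-\langle\bar\lambda,v_j\rangle\ge0$. Hence $c_j=\|\xi_j\|>0$, and we may assume that $\zeta_j=\xi_j/c_j$ converges weakly to some $\zeta$.

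By (4.2), $A\zeta_j-v_j/c_j\to0$. The cone $T_D(\bar z)$ is weakly closed, so $A\zeta\in T_D(\bar z)$. Also $|\langle\bar\lambda,v_j\rangle|\le(\|H\|+1)c_j^2$, which gives

$$
\langle\bar\lambda,v_j/c_j\rangle^2\le(\|H\|+1)\|\bar\lambda\|\,\|v_j\|\to0 .
$$

Thus $\zeta\in\bar K$.

In case (a), (4.2) gives $\limsup\langle H\zeta_j,\zeta_j\rangle\le0$. Weak lower semicontinuity and positivity force $\zeta=0$ and $\langle H\zeta_j,\zeta_j\rangle\to0$. Then $\zeta_j\to0$ in norm, although $\|\zeta_j\|=1$.

In case (b), $\|\zeta\|=1$. Put $z_j=\bar z+v_j$. For large $j$ we have $\lambda_j=\Xi'(z_j)^*\nu_j$, where $\nu_j\in N_Q(\Xi(z_j))$ and $\nu_j\to\bar\nu$. Since $Q$ is a cone, $\langle\nu_j,\Xi(z_j)\rangle=0$ and $\langle\bar\nu,\Xi(z_j)\rangle\le0$. Taylor's formula gives

$$
\begin{aligned}
\Xi'(z_j)v_j&=\Xi(z_j)+\tfrac12\Xi''(\bar z)[v_j,v_j]+o(\|v_j\|^2),\\
\Xi'(\bar z)v_j&=\Xi(z_j)-\tfrac12\Xi''(\bar z)[v_j,v_j]+o(\|v_j\|^2).
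\end{aligned}
$$

Therefore $\langle\lambda_j-\bar\lambda,v_j\rangle\ge\langle\bar\nu,\Xi''(\bar z)[v_j,v_j]\rangle+o(\|v_j\|^2)$. Dividing (4.2) by $c_j^2$ and passing to the limit contradicts (4.1). □

If the second derivatives are locally Lipschitz, (A1) also holds for large $\gamma$. Theorem 2.3 then applies under either condition of Proposition 4.1. This includes the problems for which [12] obtains quadratic convergence, among them those with complementarity constraints.

*Remark 4.1.* For a finite-dimensional nonlinear program, Theorem 2.4 applies as well. Indeed, taking $z=\bar z+A\xi$ and $\lambda=\bar\lambda$ in (A2), for short vectors $\xi\in\bar K$, shows that $\langle H\xi,\xi\rangle\ge\|\xi\|^2/\gamma$ on $\bar K$. For small $R$, the SOSC therefore also holds at the limit $\hat\lambda$ of $\{\lambda^k\}$. By [9, Lemma 2], this implies (1.3) near $(\bar x,\hat\lambda)$. So the uniform estimate (2.8) holds from the first iteration, and the convergence is eventually R-quadratic.

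*Example 4.1.* Let $D$ be the cone of negative semidefinite $2\times2$ matrices, $X=\mathbf R$, $f(x)=x^2/2$, and $F(x)=\operatorname{diag}(x,0)$. Then $\bar x=0$, $H=1$, and $\Lambda=\{\operatorname{diag}(0,t)\mid t\ge0\}$. For

$$
\lambda=t\begin{pmatrix}s^2&s\\ s&1\end{pmatrix},\qquad s,t>0,
$$

we have $\rho(0,\lambda)=ts^2$ and $\operatorname{dist}(\lambda,\Lambda)\ge ts$. Thus (1.3) fails near every multiplier, while (A1) and (A2) hold at each of them. Adding smooth terms of order $O(|x|^3)$ to $f$ and $F$ changes neither conclusion.

*Example 4.2.* Let $\Omega$ be a bounded smooth domain of dimension at most 3. Let $X=L^2(\Omega)$ and $V=H^2(\Omega)\cap H_0^1(\Omega)$. Denote by $\mathcal S(x)\in V$ the solution of $-\Delta v+v^3=x$. The mapping $\mathcal S$ is infinitely differentiable by the inverse function theorem. For $\alpha>0$, consider

$$
\begin{aligned}
\text{minimize }\ &\tfrac12\|\mathcal S(x)-v_d\|_{L^2}^2+\tfrac\alpha2\|x\|_{L^2}^2\\
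\text{subject to }\ &\mathcal S(x)\le\psi,\quad x_a\le x\le x_b\quad\text{a.e. in }\Omega .
\end{aligned}
$$

This is (1.1) with $Y=V\times L^2(\Omega)$ and $F(x)=(\mathcal S(x),x)$. The embedding $V\subset C(\bar\Omega)$ is compact, and

$$
\mathcal S''(\bar x)[\xi,\xi]=-\mathcal S'(\bar x)\big(6\mathcal S(\bar x)(\mathcal S'(\bar x)\xi)^2\big).
$$

Hence $\langle H\xi,\xi\rangle$ is $\alpha\|\xi\|^2$ plus a weakly sequentially continuous form, so it is a Legendre form.

Theorem 2.3 therefore applies at every KKT point where this form is positive on $\bar K\setminus\{0\}$. The state multiplier may be a measure, and its error is measured in the norm of $V^*$. Neither uniqueness of multipliers nor any structure of the active sets is required.

## 5. Comparison with earlier work

The method of Izmailov and Solodov [12] converges quadratically under the SOSC, and its linear systems remain well conditioned as the iterates converge. Its neighborhood of correct identification depends on the smallest nonzero singular value, as Example 2.1 shows. Wright [22] avoids the singular-value decomposition but also relies on (1.3). Algorithm 2.1 retains order two on these problems, in the R-sense. It also has a radius and a rate independent of $\kappa$, which remain valid when no finite $\kappa$ exists.

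Stabilized SQP is due to Wright [21]. Hager [8] removed the CQ, and Fernández and Solodov [6] proved superlinear convergence under the SOSC alone. For equality constraints, Izmailov and Solodov [13] replaced the SOSC by noncriticality of the multiplier. Hang and Sarabi [10] recently treated piecewise linear-quadratic composite problems, and asked how to proceed without polyhedral structure. Wu, Wang, and Hu [23] use a different multiplier correction to obtain primal Q-quadratic convergence for nonlinear programs. All these results concern finite-dimensional problems with polyhedral structure. For semidefinite programs, the stratified Gauss–Newton method of Bao, Ding, Feng, and Li [2] converges quadratically under the SOSC and the strict Robinson CQ.

In Hilbert spaces, Uihlein and Wollner [20] prove quadratic convergence of stabilized SQP when $A$ is a Fredholm operator, $D$ is a finitely generated cone, and a strong SOSC holds. Yamakawa [24] treats Banach spaces under the SOSC and the strict Robinson CQ, and leaves fast convergence without any CQ as an open problem. Theorem 2.3 gives such convergence in Hilbert spaces under (A1) and (A2), for every closed convex $D$. It concerns a modified method: we make no claim about the unmodified stabilized SQP iteration.

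Several ingredients of our proofs are borrowed. The interpretation of multiplier updates as proximal steps is due to Rockafellar [16]. A center distinct from the multiplier estimate appears in [7]. The term $w^k/\sigma_k$ in (2.7) is the extragradient correction of Solodov and Svaiter [19], and (2.10) is their basic identity. This correction was applied to augmented Lagrangians in [11] and to Newton steps for monotone problems in [14]. The passage from (A2) to (2.5) parallels a result of [4], and the last step in the proof of Theorem 2.3 is Opial's argument. Rates of the form $k^{-ck}$ are derived from a summability estimate in quasi-Newton theory [17].

The new ingredients in the upper bound are the stabilization on the scale of the squared primal error and the second correction $\beta_ku^k$. Together they let one subproblem per iteration suffice, although (A2) only compares a point with the reference solution and provides no monotonicity between iterates.

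The lower bound follows the chain principle of oracle complexity [15, 1]. Hiding information in a Gaussian array is familiar from query lower bounds for eigenvector problems [18]. Here the chain consists of quadratic constraints placed at geometrically decreasing scales, and the bound on the norm of the multiplier fixes the ratio of consecutive scales.

Our results are local, and they require a multiplier and a dual starting point near it. The subproblems can be nonconvex when $D\ne\{0\}$ and $H$ is indefinite, and they can become ill-conditioned as $\sigma_k\to0$. We count evaluations and subproblems in exact arithmetic, not the work needed to solve a subproblem. Theorem 3.1 requires a dimension that grows with $k$, and it does not apply to methods that read the entire tensor $F''(x)$. Globalization and numerical performance remain to be studied.
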